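\documentclass{article}
\usepackage{amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\begin{document}
\title{A Short Proof of the Threshold for Majority Agreement in~a~Disconnected~Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Dowden's impossibility theorem for deterministic majority agreement in a disconnected network.
The proof does not need his condition on the two largest components,
and it gives the exact threshold:
with $k \geq 2$ input values, $n$ processors and a largest component of size $h$,
a protocol exists if and only if $h + \lfloor \frac{n-h}{k} \rfloor > \frac{n}{2}$.
\end{abstract}

\section{Introduction}

Consider $n$ processors that must take a joint decision,
although the network joining them has several components.
The classical agreement problem \cite{Pease} asks all non-faulty processors to decide alike,
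and its `almost-everywhere' version \cite{Dwork} permits a few exceptions.
Dowden \cite{Dowden} asked when a majority can be made to decide alike
with no communication at all between components.

In his model, the network and the protocol are known to everyone,
and each processor receives an input from $\{1, \ldots, k\}$.
Protocols are deterministic and communication inside a component is unrestricted,
so the output of a processor may be any function of the inputs in its own component.
A protocol is \emph{successful} if: \\
(i) whatever the inputs, some value is output by more than $\frac{n}{2}$ processors; \\
(ii) whenever the inputs are all equal, this value is the common input.

The main theorem of \cite{Dowden} (Theorem 3 there) rules out a successful protocol when $k \geq 3$,
the largest component has size $h \leq \frac{k-2}{2(k-1)} n$,
and the two largest components have total size at most $\frac{n}{2}$.
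Its proof, the only earlier one that we know of,
starts from an extremal set of inputs and alters the components in an adaptively chosen order,
maintaining three inequalities on the output counts.
Whether the last hypothesis can be dropped was left open.

We keep Dowden's idea of altering one component at a time,
but need no extremal choice or running estimates.
Lemma~\ref{linked}, which does not involve the sizes of the components,
produces $k$ sets of inputs with different majority outputs,
joined by just $k-1$ such alterations.
A single count then gives Theorem~\ref{impossible} and Corollary~\ref{corollary},
the latter being Dowden's theorem without its last hypothesis.
The swap at the end of the proof of the lemma is a form of the standard trading argument
for threshold functions and weighted voting (see \cite{Freixas, Taylor}).

\section{Results}

For comparison, we first recall the positive result \cite[Theorem 1]{Dowden},
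together with Dowden's construction.
It plays no part in the impossibility proof.

\begin{Theorem}[Dowden] \label{possible}
Let $k \geq 2$ be the number of input values,
and let a network have $n$ processors and a largest component of size $h$.
If $h + \lfloor \frac{n-h}{k} \rfloor > \frac{n}{2}$,
then a successful protocol exists.
\end{Theorem}
\textbf{Proof}
Fix a component of size $h$, and let all its members output its most frequent input,
taking the smallest in case of a tie.
Give the other processors constant outputs,
using each of the $k$ values at least $\lfloor \frac{n-h}{k} \rfloor$ times.
The value chosen by the fixed component then has a strict majority,
which gives (i) and (ii).
\hfill $\square$

\medskip

For the converse, we need a little terminology.
An \emph{assignment} is a choice of inputs for all the processors.
Given a successful protocol,
a value \emph{wins} at an assignment if more than $\frac{n}{2}$ processors output it.
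Two assignments are \emph{neighbours} if they differ on exactly one component,
and a set of assignments is \emph{linked} if the neighbour relation makes it a connected graph.
A \emph{box} is a set of assignments of the form $P_{1} \times \cdots \times P_{l}$,
where $P_{i}$ is a non-empty set of ways to give inputs to the $i$th component.

\begin{Lemma} \label{linked}
Fix a successful protocol.
Every box $B$ has a linked subset $S$ such that
each value that wins somewhere in $B$ wins at exactly one member of $S$.
\end{Lemma}
\textbf{Proof}
We use induction on $|B|$, taking $S=B$ if $|B|=1$.
Otherwise, some $P_{i}$ can be split into two non-empty parts.
This partitions $B$ into smaller boxes $B_{1}$ and $B_{2}$,
for which induction supplies sets $S_{1}$ and $S_{2}$.
Say that $S_{j}$ \emph{reaches} a value
if that value wins at a member of $S_{j}$ or at a neighbour in $B$ of such a member.
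If either set reaches every value that wins in $B$,
then adding to it one such neighbour for each missing value gives $S$.

Suppose instead that, among the values winning in $B$,
some $u$ is not reached by $S_{2}$ and some $v$ is not reached by $S_{1}$.
Then $u$ wins nowhere in $B_{2}$, so it wins at some $x \in S_{1}$.
Likewise, $v$ wins nowhere in $B_{1}$, so it wins at some $y \in S_{2}$.
Swap the inputs of $x$ and $y$ on the $i$th component,
turning $x$ into a neighbour $x' \in B_{2}$ and $y$ into a neighbour $y' \in B_{1}$.
The winner at $x'$ is not $u$, since $x' \in B_{2}$,
and it is not $v$, since $S_{1}$ does not reach $v$.
By symmetry, neither $u$ nor $v$ wins at $y'$.

Let $f(z)$ be the number of processors that output $u$ or $v$ at the assignment $z$.
The swap merely exchanges the two sets of outputs of the $i$th component, so
\[
n < f(x) + f(y) = f(x') + f(y') < n,
\]
a contradiction.
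\hfill $\square$

\medskip

Our main result is the exact converse of Theorem~\ref{possible}.

\begin{Theorem} \label{impossible}
Let $k \geq 2$ be the number of input values,
and let a network have $n$ processors and a largest component of size $h$.
If a successful protocol exists,
then $h + \lfloor \frac{n-h}{k} \rfloor > \frac{n}{2}$.
\end{Theorem}
\textbf{Proof}
Apply Lemma~\ref{linked} to the box of all assignments.
By (ii), the resulting linked set has at least $k$ members.
We can therefore choose assignments $x_{1}, \ldots, x_{k}$ with distinct winners,
each after the first being a neighbour of an earlier one.

Count the pairs $(p,t)$ such that processor $p$ outputs the value $t$ at one or more of $x_{1}, \ldots, x_{k}$.
The assignment $x_{1}$ contributes $n$ pairs.
Each later one contributes at most $h$ new pairs,
since outside one component it repeats the outputs of an earlier assignment.
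On the other hand,
each of the $k$ winners lies in at least $m = \lfloor \frac{n}{2} \rfloor + 1$ pairs.
Hence
\[
km \leq n + (k-1)h.
\]
The integer $m-h$ is thus at most $\frac{n-h}{k}$,
and so $h + \lfloor \frac{n-h}{k} \rfloor \geq m > \frac{n}{2}$.
\hfill $\square$

\begin{Corollary} \label{corollary}
With $k \geq 3$ input values,
a network of $n$ processors whose largest component has size $h \leq \frac{k-2}{2(k-1)} n$
has no successful protocol.
\end{Corollary}
\textbf{Proof}
Here $h + \lfloor \frac{n-h}{k} \rfloor \leq \frac{n + (k-1)h}{k} \leq \frac{n}{2}$,
so Theorem~\ref{impossible} excludes a successful protocol.
\hfill $\square$

\section{Concluding Remarks}

Corollary~\ref{corollary} contains Theorem 3 of \cite{Dowden},
and shows that the condition on the two largest components is unnecessary.
Together, Theorems~\ref{possible} and~\ref{impossible} settle the deterministic problem for every $k \geq 2$,
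with no divisibility assumptions:
whenever any protocol is successful, so is Dowden's.

Finally, requirement (ii) entered the impossibility proof only to guarantee $k$ different winners.
The bound of Theorem~\ref{impossible} therefore holds for every deterministic protocol
that satisfies (i) and has at least $k$ possible majority outputs.

\end{document}
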